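\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathsf M}
\newcommand{\jp}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Compressible Navier--Stokes--Fourier system with one heat control]{Steering the one-dimensional compressible Navier--Stokes--Fourier system with nonzero momentum exactly to a uniform flow using one heat control}
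\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the nonlinear equations of a viscous, heat-conducting ideal gas in $(0,2\pi)$. The boundary conditions are periodic, except that the difference of the heat fluxes at the two ends is a scalar control. We prove that every $H^4$ initial state with positive density and temperature and nonzero total momentum, however large, can be driven exactly and in finite time to a uniform flow. The final temperature can be prescribed outside an explicit countable set, and the control can be taken arbitrarily small in the supremum norm. For data close to such a flow, with the same mass and momentum, any time $T>2\pi/|\bar u|$ suffices, where $\bar u$ is the velocity of the flow. This threshold cannot be lowered for trajectories that stay close to the flow. If the momentum is zero, there are data arbitrarily close to rest that no control brings to a constant state in any time. No Diophantine condition on the diffusion coefficients is needed.
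\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{The compressible Navier--Stokes--Fourier system in 1d}
The density $\rho$, velocity $u$ and temperature $\theta$ of a viscous ideal gas satisfy, in $(0,T)\times(0,2\pi)$,
\begin{equation}\label{nsf}
\begin{cases}
\rho_t+(\rho u)_x=0,\\
\rho(u_t+uu_x)+(R\rho\theta)_x=\mu u_{xx},\\
c_\nu\big((\rho\theta)_t+(\rho\theta u)_x\big)+R\rho\theta u_x=\kappa\theta_{xx}+\mu u_x^2.
\end{cases}
\end{equation}
The gas constant $R$, the viscosity $\mu$, the specific heat $c_\nu$ and the conductivity $\kappa$ are positive constants. We prescribe $(\rho,u,\theta)(0)=(\rho_0,u_0,\theta_0)$ and
\begin{equation}\label{bc}
(\rho,u,u_x,\theta)(t,0)=(\rho,u,u_x,\theta)(t,2\pi),\qquad \kappa\theta_x(t,2\pi)-\kappa\theta_x(t,0)=q(t).
\end{equation}
The real function $q$ is the only control. Physically, the gas fills the ring $\T=\R/2\pi\Z$, and heat is supplied or removed at a single point. No force is applied and no mass is added.

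\begin{definition}\label{def_sol}
Let $q\in L^2(0,T)$. A solution of \eqref{nsf}--\eqref{bc} is a triple $(\rho,u,\theta)\in C([0,T];H^1(\T))^3$, with $u\in L^2(0,T;H^2(\T))$ and $\rho,\theta>0$, which satisfies \eqref{nsf} in $\mathcal D'((0,T)\times\T)$ with $q(t)\delta_0(x)$ added to the right-hand side of the third equation. An initial state is called admissible if it belongs to $H^4(\T)^3$ and $\rho_0,\theta_0>0$.
\end{definition}

A solution is determined by its initial state and its control (Lemma \ref{lem_uniq}). The control changes neither the mass nor the momentum. Hence a constant state $(\bar\rho,\bar u,\bar\theta)$ can be reached only if
\begin{equation}\label{inv}
\bar\rho=\frac1{2\pi}\int_0^{2\pi}\rho_0\,dx,\qquad \bar\rho\bar u=\frac1{2\pi}\int_0^{2\pi}\rho_0u_0\,dx.
\end{equation}

\subsection{Resonant temperatures}
Fix $\bar\rho>0$ and $\bar u\ne0$, and put
\[
\lambda_0=\frac{\mu}{\bar\rho},\qquad \kappa_0=\frac{\kappa}{\bar\rho c_\nu},\qquad \gamma_0=\frac R{c_\nu}.
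\]
On the $n$th Fourier mode, the linearization at $(\bar\rho,\bar u,\bar\theta)$ has the characteristic polynomial $p(z,n)=P_n(z+i\bar un)$, where
\begin{equation}\label{Pn}
P_n(\Lambda)=\Lambda(\Lambda+\lambda_0n^2)(\Lambda+\kappa_0n^2)+R\bar\theta n^2\big((1+\gamma_0)\Lambda+\kappa_0n^2\big).
\end{equation}
We call $\bar\theta>0$ \emph{resonant} if $p(\cdot,n)$ and $p(\cdot,m)$ have a common root for some integers $n\ne m$. Equivalently, the linearized operator has a nonzero eigenvalue of geometric multiplicity greater than one.

\begin{proposition}\label{prop_res}
The set of resonant temperatures is at most countable. If $\lambda_0\ne\kappa_0$, it is locally finite in $(0,\infty)$.
\end{proposition}

\subsection{Main results}
Our first theorem has no smallness assumption.

\begin{theorem}[Global controllability]\label{thm_global}
Let $(\rho_0,u_0,\theta_0)$ be admissible, define $\bar\rho,\bar u$ by \eqref{inv}, and assume $\bar u\neq0$. Let $\bar\theta>0$ be non-resonant and let $q_*>0$. Then there are $T>0$ and $q\in C([0,T])$, with $|q|\le q_*$, such that the solution of \eqref{nsf}--\eqref{bc} exists on $[0,T]$ and
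\begin{equation}\label{target}
(\rho,u,\theta)(T)=(\bar\rho,\bar u,\bar\theta).
\end{equation}
\end{theorem}

Here $T$ depends on the initial state, on $\bar\theta$ and on $q_*$. Near the target, it suffices that the gas goes slightly more than once around the ring.

\begin{theorem}[Local controllability]\label{thm_local}
Let $\bar\rho>0$, $\bar u\ne0$, let $\bar\theta>0$ be non-resonant, and let $T>2\pi/|\bar u|$. There are $\delta,C>0$ with the following property. If an admissible state satisfies \eqref{inv} and
\[
d:=\|(\rho_0-\bar\rho,u_0-\bar u,\theta_0-\bar\theta)\|_{H^4}\le\delta,
\]
then there is $q\in C([0,T])$ for which the solution exists on $[0,T]$, satisfies \eqref{target}, and obeys
\[
\|q\|_{L^\infty}+\|(\rho-\bar\rho,u-\bar u,\theta-\bar\theta)\|_{C([0,T];H^1)}\le Cd.
\]
\end{theorem}

The next result applies to controls of any size.

\begin{theorem}[Lack of controllability]\label{thm_lack}
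Let $(\rho_0,u_0,\theta_0)$ be admissible, define $\bar\rho,\bar u$ by \eqref{inv}, and assume that $\rho_0$ is not of class $H^5$ on any open interval. If, for some $T>0$ and $q\in L^2(0,T)$, the solution is constant at time $T$, then
\[
\bar u\ne0\qquad\text{and}\qquad\int_0^T|(\rho u)(t,0)|\,dt\ge2\pi\bar\rho.
\]
\end{theorem}

An example is $\rho_0=\bar\rho+\varepsilon\sum_{k\ge1}2^{-9k/2}\cos(2^kx)$, whose fourth derivative is a nowhere differentiable Weierstrass function. Taking $u_0$ and $\theta_0$ constant, we obtain such data arbitrarily close to any constant state, with the same mass and momentum. Thus Theorem \ref{thm_local} is false for every $T<2\pi/|\bar u|$. We also obtain the following criterion.

\begin{corollary}
Let $\bar\rho>0$ and $\bar u\in\R$. All admissible states satisfying \eqref{inv} can be driven to a constant state in finite time if and only if $\bar u\ne0$.
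\end{corollary}

\subsection{Earlier work and method}
Our starting point is the article of Kumbhakar \cite{Kum}. It proves null controllability, for $T>2\pi/\bar u$, of the \emph{linearization} of \eqref{nsf} with one control acting as a jump in a periodic boundary condition. The flux control \eqref{bc} appears in Section 4.1 of that article. The result assumes that the eigenvalues are geometrically simple and that $\sqrt{\lambda_0/\kappa_0}$ is an irrational number satisfying a Diophantine condition. The article also exhibits a resonant example, and raises the nonlinear problem as an open question.

Other linear results are due to Martin, Rosier and Rouchon \cite{MRR}, Chowdhury et al.\ \cite{CMRR,CM}, Bhandari et al.\ \cite{BCDK}, Beauchard, Koenig and Le Balc'h \cite{BKL}, and Koenig and Lissy \cite{KL}. The linear counterparts of Theorem \ref{thm_lack}, at zero velocity and in short time, are in \cite{CRR,Mai}.

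For the nonlinear barotropic equations, local exact controllability was proved by Ervedoza, Glass, Guerrero and Puel \cite{EGGP} and extended in \cite{EGG,ES}. Molina \cite{Mol} treated heat-conducting fluids, and Tao \cite{Tao} the full magnetohydrodynamic system. These theorems are local and use boundary controls on all the unknowns. Koike, Sueur and Vergara-Hermosilla \cite{KSV} control particle positions rather than the state. For the incompressible Boussinesq system, Nersesyan and Rissel \cite{NR} obtained global approximate controllability with a distributed temperature control. We know of no earlier exact controllability theorem for \eqref{nsf}, even a local one, with a control acting on the temperature alone.

The proof has three main ingredients.
\begin{enumerate}[(a)]
\item In Eulerian variables the transport term loses a derivative. In Lagrangian variables the loss reappears, because the position of the heater depends on the solution. We measure mass from the heater, and use as time the mass that has crossed it. The heater is then fixed \emph{and} the transport speed is constant.
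\item The control reaches the $n$th hyperbolic mode only with a factor $n^{-2}$, while it creates a corner in the temperature. The nonlinear terms must still be regular enough for the control to cancel them. We use a Fourier algebra in which these terms have exactly the regularity of a point source. Its norm in space is of the type used by Le Jan and Sznitman \cite{LJS}.
\item The source term method of Liu, Takahashi and Tucsnak \cite{LTT} (see also \cite{Mar}) requires controllability in small time, which fails here. We use a variant in which each piece of the source is cancelled shortly after it ends, by a control that starts at time zero.
\end{enumerate}
The linear step is a moment problem in the tradition of \cite{FR,MRR,CM}, with hyperbolic and parabolic modes treated separately as in \cite{LZ}. The Diophantine condition is avoided by using the imaginary parts of the eigenvalues. The global step combines the classical large-data estimates of Kazhikhov and Shelukhin \cite{KS,AKM} with a passage along a family of steady states, an idea familiar from \cite{CT}. That passage has to cross the resonant temperatures.

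\subsection*{Notations}
We write $\M(f)$ for the mean of $f$ over $\T$, $\|\cdot\|$ for the norm of $L^2(\T)$, $\jp z=1+|z|$, and $e_3$ for the third basis vector of $\mathbb C^3$. The positive constants $c,C$ may change from line to line. Supports are always supports in time.

\smallskip
The article is arranged as follows.
\begin{itemize}
\item[--] Section 2 introduces the variables and spaces and solves the linear control problem with a source.
\item[--] Section 3 proves the three theorems.
\item[--] Section 4 lists the questions left open.
\item[--] Appendix A proves uniqueness and the large-time convergence of uncontrolled solutions.
\end{itemize}

\section{Controllability of the linearized system with a source term}

\subsection{Changes of variables}
Replace $\rho,\theta,q$ by $\rho/\bar\rho$, $R\theta$, $\gamma_0q/(2\pi\bar\rho)$, and $\bar\theta$ by $R\bar\theta$. \emph{From now on we write $\lambda,\kappa,\gamma$ for $\lambda_0,\kappa_0,\gamma_0$.} Then $\M(\rho)=1$, formula \eqref{Pn} holds with $R=1$, and
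\begin{equation}\label{eul}
\begin{cases}
\rho_t+(\rho u)_x=0,\qquad \rho(u_t+uu_x)+(\rho\theta)_x=\lambda u_{xx},\\
(\rho\theta)_t+(\rho\theta u)_x+\gamma\rho\theta u_x=\kappa\theta_{xx}+\gamma\lambda u_x^2+2\pi q\,\delta_0.
\end{cases}
\end{equation}
Given a solution, set
\[
m(t)=(\rho u)(t,0),\qquad \xi=\int_0^x\rho(t,x')\,dx',\qquad y_*(t)=-\int_0^tm,\qquad y=\xi+y_*(t).
\]
Since $y_x=\rho$ and $y_t=-\rho u$, the map $(t,x)\mapsto(t,y)$ is a $C^1$ diffeomorphism of $[0,T]\times\T$. The variable $y$ labels the particles, and $y_*(t)$ is the particle located at the heater. With $v=1/\rho$ we get
\begin{equation}\label{lag}
v_t=u_y,\qquad u_t=\sigma_y,\qquad \theta_t=\Big(\frac{\kappa\theta_y}v\Big)_y+\gamma\sigma u_y+2\pi q\,\delta_{y_*(t)},\qquad \sigma:=\frac{\lambda u_y-\theta}v.
\end{equation}
By the first two equations, Kanel's variable \cite{Kan} $\Omega=\lambda(\log v)_y-u$ satisfies $\Omega_t=(\theta/v)_y$, that is,
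\begin{equation}\label{kanel}
\Omega_t+\frac{\theta}{\lambda v}\Omega=\frac{\theta_y}{v}-\frac{\theta u}{\lambda v}.
\end{equation}

When $\bar u\neq0$, the reflection $(x,u)\mapsto(-x,-u)$ allows us to take $\bar u>0$. We assume this everywhere except in Section \ref{sec_lack} and Appendix A. Near $(1,\bar u,\bar\theta)$ we have $m>0$, and we introduce
\[
s=\frac1{\bar u}\int_0^tm,\qquad \alpha=\frac{dt}{ds}=\frac{\bar u}m,\qquad h=\alpha q,\qquad D=\partial_s+\bar u\partial_\xi.
\]
Then $\xi=y+\bar us$, and \eqref{lag} becomes
\begin{equation}\label{frame}
Dv=\alpha u_\xi,\qquad Du=\alpha\sigma_\xi,\qquad D\theta=\alpha\Big(\frac{\kappa\theta_\xi}{v}\Big)_\xi+\alpha\gamma\sigma u_\xi+2\pi h\,\delta_0.
\end{equation}
Let $U=(a,w,\vartheta)=(v-1,u-\bar u,\theta-\bar\theta)$. We have $\sigma=\Gamma/(1+a)-\bar\theta$, and we use the quantities
\[
\Gamma=\lambda w_\xi-\vartheta+\bar\theta a,\qquad \alpha(s)=\frac{\bar u\,(1+a(s,0))}{\bar u+w(s,0)},\qquad \beta=\frac{\alpha}{1+a}-1.
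\]
System \eqref{frame} now reads
\begin{equation}\label{main}
LU=N(U)+\B h,\qquad \B h:=2\pi h(s)\delta_0(\xi)e_3,
\end{equation}
where
\[
LU=\begin{pmatrix}Da-w_\xi\\ Dw-\Gamma_\xi\\ D\vartheta-\kappa\vartheta_{\xi\xi}+\gamma\bar\theta w_\xi\end{pmatrix},\qquad
N(U)=\begin{pmatrix}(\alpha-1)w_\xi\\ (\beta\Gamma)_\xi\\ \kappa(\beta\vartheta_\xi)_\xi+\gamma\big((1+\beta)\Gamma-(\alpha-1)\bar\theta\big)w_\xi\end{pmatrix}.
\]
The value of $N(U)$ at time $s$ depends only on $U(s)$. Its first two components have zero mean in $\xi$.

\subsection{Functional setting}
Write $\hat h(z)=\int_\R e^{-zs}h(s)\,ds$. Let $\W$ be the Wiener algebra of inverse Fourier transforms of integrable functions, with norm
\[
\|h\|_\W=\frac1{2\pi}\int_\R|\hat h(i\tau)|\,d\tau.
\]
Its elements are continuous and $\|h\|_{L^\infty}\le\|h\|_\W$. The norm is invariant under translations, dilations and multiplication by $e^{i\tau_0s}$. For $k\ge0$, let $\A_k$ be the Banach space of distributions $f=\sum_nf_n(s)e^{in\xi}$ with $f_n\in\W$ and
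\[
\|f\|_k=\frac1{2\pi}\int_\R\ \sup_{n\in\Z}\ \jp n^k|\hat f_n(i\tau)|\,d\tau<\infty.
\]
We regard $\W$ as the subspace of $\A_k$ of functions independent of $\xi$. States and sources are taken respectively in
\[
\X=\A_2\times\A_3\times\A_2\qquad\text{and}\qquad\Y=\A_2\times\A_1\times\A_0.
\]
Note that $\X\subset\Y$ and $\|\B h\|_\Y=\|h\|_\W$. A \emph{source} will mean a real $F\in\Y$ which vanishes for $s\le0$ and whose first two components have zero mean in $\xi$.

\begin{lemma}\label{lem_alg}
The following statements hold.
\begin{enumerate}[(i)]
\item $H^1(\R;H^k(\T))\subset\A_k\subset C_b(\R;H^{k-1}(\T))$ continuously, and $\partial_\xi:\A_{k+1}\to\A_k$ is bounded.
\item $\|hf\|_k\le\|h\|_\W\|f\|_k$ and $\|f(\cdot,0)\|_\W\le C\|f\|_2$.
\item $\|fg\|_k\le C\|f\|_2\|g\|_k$ for $k=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first inclusion follows from $\ell^2\subset\ell^\infty$ and the Cauchy--Schwarz inequality in $\tau$. The second inclusion and the trace bound follow from $\|f_n\|_\W\le\jp n^{-k}\|f\|_k$. The claim on $\partial_\xi$ is immediate. Products are convolutions in $(\tau,n)$, so Young's inequality in $\tau$ gives the first bound in (ii) and reduces (iii) to
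\[
\sum_m\jp m^{-2}\jp{n-m}^{-k}\le C\jp n^{-k}.
\]
For $|m|\le|n|/2$ use $\jp{n-m}\ge\jp n/2$. The remaining terms contribute at most $\sum_{|m|>|n|/2}\jp m^{-2}\le C\jp n^{-1}$ if $k=1$, and at most $4\jp n^{-2}\sum_m\jp{n-m}^{-2}$ if $k=2$.
\end{proof}

\begin{remark}[Return to Eulerian variables]\label{rem_back}
Let $(U,h)\in\X\times\W$ be real, with $\|U\|_\X$ small. Suppose that it solves \eqref{main} for $0<s<S$ and that $\M(a(0))=0$. Then $\M(v)=1$ on $[0,S]$. Put $t=\int_0^s\alpha$ and $x=\int_0^\xi v$. The first equation of \eqref{frame} gives $x_s=\alpha u-\bar uv$, so $(s,\xi)\mapsto(t,x)$ is a $C^1$ diffeomorphism which inverts the substitutions above. By Lemma \ref{lem_alg}(i), it produces a solution in the sense of Definition \ref{def_sol} on $[0,t(S)]$. Its control $q=h/\alpha$ is continuous, and
\[
|q|\le2\|h\|_\W,\qquad |t(S)-S|\le CS\|U\|_\X,\qquad\|(\rho-1,u-\bar u,\theta-\bar\theta)(t)\|_{H^1}\le C\|U\|_\X.
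\]
\end{remark}

\subsection{Well-posedness of the system}\label{sec_wp}
We use the classical local theory \cite{MN,Kaw} in the following form. For $q=0$ and data in $H^4(\T)^3$ with $v_0,\theta_0>0$, system \eqref{lag} has a maximal solution in $C([0,T^*);H^4)^3$, with $v,\theta>0$ and $u,\theta\in L^2_{\rm loc}([0,T^*);H^5)$. If $T^*<\infty$, then $\|(v,u,\theta)\|_{H^4}+\|(1/v,1/\theta)\|_{L^\infty}$ is unbounded. If the data are at a small enough $H^4$ distance $d$ from $(1,\bar u,\bar\theta)$, then $T^*>2$ and
\begin{equation}\label{loc}
\|(v-1,u-\bar u,\theta-\bar\theta)\|_{C([0,2];H^4)}+\|(u_y,\theta_y)\|_{L^2(0,2;H^4)}\le Cd,
\end{equation}
uniformly for $\bar\theta$ in compact subsets of $(0,\infty)$. The next two statements are proved in Appendix A.

\begin{lemma}\label{lem_uniq}
Two solutions of \eqref{nsf}--\eqref{bc} with the same initial state and the same control coincide.
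\end{lemma}

\begin{proposition}\label{prop_free}
Let $q=0$ and $(v_0,u_0,\theta_0)\in H^4(\T)^3$, with $v_0,\theta_0>0$, $\M(v_0)=1$ and $\M(u_0)=\bar u$. Then the solution of \eqref{lag} is global. As $t\to\infty$ it converges in $H^4$ to $(1,\bar u,\theta_\infty)$, where $\theta_\infty=\M\big(\theta_0+\frac\gamma2(u_0-\bar u)^2\big)$.
\end{proposition}

\subsection{Spectral analysis}
The equation $LW=F+\B h$ is equivalent to
\begin{equation}\label{modes}
W_n'=A_nW_n+F_n+he_3,\qquad A_n=B_n-i\bar unI,\qquad
B_n=\begin{pmatrix}0&in&0\\ i\bar\theta n&-\lambda n^2&-in\\ 0&-i\gamma\bar\theta n&-\kappa n^2\end{pmatrix}.
\end{equation}
We have $\det(\Lambda-B_n)=P_n(\Lambda)$ and $\det(z-A_n)=p(z,n)$. Since $B_n$ is tridiagonal,
\begin{equation}\label{kalman}
|\det(e_3,A_ne_3,A_n^2e_3)|=|n|^3.
\end{equation}
Let $\Sigma$ be the set of eigenvalues of all the $A_n$, and let $\omega=\bar\theta/\lambda$.

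\begin{lemma}\label{lem_spec}
The following statements hold uniformly for $\bar\theta$ in a compact set $K\subset(0,\infty)$.
\begin{enumerate}[(i)]
\item For large $|n|$, $P_n$ has a real root $\Lambda_n^h=-\omega+O(n^{-2})$. If $\lambda\ne\kappa$, the other two roots are real and equal $-\lambda n^2+O(1)$ and $-\kappa n^2+O(1)$. If $\lambda=\kappa$, they equal $-\lambda n^2\pm i(\gamma\bar\theta)^{1/2}n+O(1)$.
\item There is $\epsilon>0$ such that, for $n\ne0$, all roots of $P_n$ have real part at most $-2\epsilon$.
\item $|P_n(\Lambda)|\ge c(1+|\Lambda|)(n^2+|\Lambda|)^2$ for $n\ne0$ and $\Re\Lambda\ge-\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For bounded $\Lambda$ we have $n^{-4}P_n(\Lambda)=\kappa(\lambda\Lambda+\bar\theta)+O(n^{-2})$. The intermediate value theorem gives $\Lambda_n^h$. The other roots solve a real quadratic equation. Their sum is $-(\lambda+\kappa)n^2+\omega+O(n^{-2})$, and their product is $\lambda\kappa n^4+((1+\gamma)\bar\theta-(\lambda+\kappa)\omega)n^2+O(1)$. The discriminant is therefore
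\[
(\lambda-\kappa)^2n^4+\big(2(\lambda+\kappa)\omega-4(1+\gamma)\bar\theta\big)n^2+O(1),
\]
which is $-4\gamma\bar\theta n^2+O(1)$ when $\lambda=\kappa$. This proves (i).

(ii) Write $P_n=\Lambda^3+a_2\Lambda^2+a_1\Lambda+a_0$, with $a_2=(\lambda+\kappa)n^2$, $a_1=\lambda\kappa n^4+(1+\gamma)\bar\theta n^2$ and $a_0=\kappa\bar\theta n^4$. These numbers are positive and $a_2a_1>a_0$. By the Routh--Hurwitz criterion, all roots have negative real part. Part (i) and compactness give $\epsilon$.

(iii) By (i) and (ii), every root $\Lambda'$ satisfies $|\Lambda'|\le C|\Re\Lambda'|$. Hence $|\Lambda-\Lambda'|\ge|\Re\Lambda'|/2\ge c|\Lambda'|$, and so $|\Lambda-\Lambda'|\ge c(|\Lambda|+|\Lambda'|)$. Two roots have modulus at least $cn^2$, and the third has modulus at least $c$.
\end{proof}

For large $|n|$ we call $\nu_n^h=\Lambda_n^h-i\bar un$ the hyperbolic eigenvalue of $A_n$. The other two are called parabolic.

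\begin{proof}[Proof of Proposition \ref{prop_res}]
For $n\ne m$, the resultant of $p(\cdot,n)$ and $p(\cdot,m)$ is a polynomial in $\bar\theta$. It does not vanish at $\bar\theta=0$, because all roots of $p(\cdot,n)$ then have imaginary part $-\bar un$. Thus each pair $(n,m)$ contributes finitely many resonant values. If $\lambda\ne\kappa$ and $\bar\theta\in K$, all eigenvalues of $A_n$ have imaginary part $-\bar un$ for large $|n|$. So only finitely many pairs contribute values in $K$.
\end{proof}

The following separation property replaces the Diophantine hypothesis of \cite{Kum}.

\begin{lemma}\label{lem_sep}
If $\bar\theta$ is non-resonant, then $|\nu-\nu'|\ge c\jp\nu^{-8}$ for all distinct $\nu,\nu'\in\Sigma$.
\end{lemma}
\begin{proof}
The set $\Sigma$ is locally finite. So we may assume that $|\nu|$ is large and $|\nu-\nu'|<\min(1,\bar u)$. Let $\nu,\nu'$ belong to the modes $n,m$, which are then large. The hyperbolic eigenvalues are at least $\bar u$ apart and have bounded real parts. The real parts of the parabolic ones tend to $-\infty$. Hence $\nu$ and $\nu'$ are both parabolic.

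The two parabolic eigenvalues of one large mode are far apart, so $n\ne m$. If $\lambda\neq\kappa$, this gives $|\Im(\nu-\nu')|\ge\bar u$, a contradiction. If $\lambda=\kappa$, the real parts force $m=-n$. The resultant of $p(\cdot,n)$ and $p(\cdot,-n)$ is a polynomial in $n$, which is not identically zero by non-resonance. Its modulus is thus bounded below for large $|n|$. It is a product of nine differences of roots, each $O(n^2)$. Therefore $|\nu-\nu'|\ge cn^{-16}\ge c\jp\nu^{-8}$.
\end{proof}

\subsection{Regularity estimate}
\begin{lemma}\label{lem_reg}
Let $\bar\theta\in K$ and $\epsilon'\in\{0,\epsilon\}$. Let $G$ vanish for large negative $s$, with $e^{\epsilon's}G\in\Y$. Set $W_0=0$ and $W_n(s)=\int_{-\infty}^se^{(s-r)A_n}G_n(r)\,dr$ for $n\ne0$. Then
\[
\|e^{\epsilon's}W\|_\X\le C_K\|e^{\epsilon's}G\|_\Y.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem_spec}(ii), $e^{\epsilon's}W_n$ is the convolution of $e^{\epsilon's}G_n$ with an integrable kernel. The Fourier transform of the kernel is $(\Lambda-B_n)^{-1}$, where $\Lambda=i(\tau+\bar un)-\epsilon'$. Put $H=1+|\Lambda|$ and $Q=n^2+|\Lambda|$. Computing cofactors, we see that the adjugate of $\Lambda-B_n$ is bounded entrywise by a constant times
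\[
\begin{pmatrix}Q^2&|n|Q&n^2\\ |n|Q&HQ&|n|H\\ n^2&|n|H&HQ\end{pmatrix}.
\]
Multiply the rows by the weights $n^2,|n|^3,n^2$ of $\X$, and divide the columns by the weights $n^2,|n|,1$ of $\Y$. Every resulting entry is at most $HQ^2$. By Lemma \ref{lem_spec}(iii), $HQ^2\le C|P_n(\Lambda)|$. The weighted multiplier is therefore bounded uniformly in $(\tau,n)$.
\end{proof}

\subsection{An entire function vanishing on the spectrum}
Put $T_0=2\pi/\bar u$.

\begin{lemma}\label{lem_E}
There is an entire function $E$ with zero set $\Sigma$ such that
\begin{enumerate}[(i)]
\item $E/p(\cdot,n)$ is entire for every $n\in\Z$;
\item $|E(z)|\le C\exp\big(T_0(\Re z)_++C|z|^{1/2}\big)$;
\item $|E(z)|\ge c\,r^{15}\jp z^{-20}$ whenever $0<r\le1$ and $\operatorname{dist}(z,\Sigma)\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a polynomial in $k\in\mathbb C$,
\[
p(z,k)=i\bar u\lambda\kappa\,k^5+(\lambda\kappa z+\mathrm{const})\,k^4+\cdots.
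\]
Let $k_1,\dots,k_5$ be its roots, so that $\sum_jk_j=iz/\bar u+\mathrm{const}$. Define
\[
E(z)=e^{\pi z/\bar u}\prod_{j=1}^5\sin\pi k_j(z).
\]
For any entire $f$ we have $\prod_jf(k_j(z))=\det f(\mathcal C(z))$, where the companion matrix $\mathcal C(z)$ is polynomial in $z$. Such a product is thus entire. Taking $f(k)=\sin\pi k$ and $f(k)=\sin(\pi k)/(k-n)$ shows that $E$ is entire and proves (i). Also, $E(z)=0$ exactly when some $k_j$ is an integer, that is, when $z\in\Sigma$.

Let $k$ be a root with $|k|\ge C_0\jp z^{1/2}$, where $C_0$ is large. Then $\Lambda=z+i\bar uk$ is small compared with $k^2$, and $P_k(\Lambda)=0$ gives $c|\Lambda||k|^4\le C|k|^4$. Hence each root is either $O(\jp z^{1/2})$ or $iz/\bar u+O(1)$. In view of their sum, exactly one root is of the second kind when $|z|$ is large. Consequently $|k_j|\le C\jp z$ and
\begin{equation}\label{imk}
\frac{|\Re z|}{\bar u}-C\le\sum_j|\Im k_j|\le\frac{|\Re z|}{\bar u}+C\jp z^{1/2}.
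\end{equation}
The upper bound gives (ii).

For (iii), note that $|p(z,n)|\ge r^3$ for all $n\in\Z$. If $|n-k_j|\le1$, the four other factors $|n-k_i|$ are $O(\jp z)$, so $|n-k_j|\ge cr^3\jp z^{-4}$. It remains to use
\[
|\sin\pi k|\ge c\,e^{\pi|\Im k|}\min\big(1,\operatorname{dist}(k,\Z)\big)
\]
and the lower bound in \eqref{imk}.
\end{proof}

\subsection{Solution of the moment problem}
We show that a source can be cancelled an arbitrarily short time after it ends, provided the control starts early enough.

\begin{proposition}\label{prop_lin}
Let $\bar\theta$ be non-resonant and $T_0<S_0<S$. There is $C>0$ such that the following holds for all $S_1\in[S_0,S]$ and $\ell\in(0,1]$. To each source $F$ supported in $[0,S_1]$ one can associate, linearly, a real pair $(W,h)$ supported in $[0,S_1+\ell]$ with
\[
LW=F+\B h,\qquad \|W\|_\X+\|h\|_\W\le Ce^{C/\ell^2}\|F\|_\Y.
\]
\end{proposition}
\begin{proof}
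Translate time so that $F$ is supported in $[-S_1,0]$. We may construct a complex pair and then take real parts. We look for $h=h^1+h^2$, supported in $[-S_0,\ell]$, such that
\begin{equation}\label{moment}
\int_\R e^{-sA_n}\big(F_n(s)+h(s)e_3\big)\,ds=0\qquad\text{for all }n\in\Z.
\end{equation}

\emph{Step 1. The high hyperbolic modes.} For large $|n|$, the row vector
\[
l_n=\Big(-\frac{\bar\theta(\Lambda_n^h+\kappa n^2)}{\Lambda_n^h},\ \frac{i(\Lambda_n^h+\kappa n^2)}n,\ 1\Big)
\]
satisfies $l_nA_n=\nu_n^hl_n$. Its entries are $O(n^2)$, $O(|n|)$ and $1$, which are the weights of $\Y$. Put $d_n=-l_n\hat F_n(\nu_n^h)$. Choose $\chi\in C_c^\infty(\R)$ equal to one on $[-S,0]$. Then
\[
\hat F_n(\nu_n^h)=\frac1{2\pi}\int\hat\chi(\nu_n^h-i\tau)\hat F_n(i\tau)\,d\tau,\qquad|\hat\chi(\nu_n^h-i\tau)|\le C\jp{\tau+\bar un}^{-2}.
\]
Since $\sum_n\jp{\tau+\bar un}^{-2}$ is bounded in $\tau$, we get $\sum_n|d_n|\le C\|F\|_\Y$.

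Mollifying the normalized indicator function of an interval of length $T_0$, we find $\psi\in C_c^\infty(-S_0,0)$ with $\hat\psi(i\bar um)=\delta_{m0}$ for $m\in\Z$. Set
\[
h^1(s)=\sum_{|m|>n_0}c_me^{-(\omega+i\bar um)s}\psi(s),\qquad\text{so that}\quad\|h^1\|_\W\le C\sum_m|c_m|.
\]
By Lemma \ref{lem_spec}(i),
\[
\hat h^1(\nu_n^h)=\sum_mc_m\hat\psi\big(i\bar u(m-n)+\Lambda_n^h+\omega\big)=c_n+\sum_mO\big(n^{-2}\jp{m-n}^{-2}\big)c_m.
\]
Fix $n_0$ so large that the error term has norm at most $1/2$ on $\ell^1(\{|n|>n_0\})$. We can then solve $\hat h^1(\nu_n^h)=d_n$ for $|n|>n_0$, with $\|h^1\|_\W\le C\|F\|_\Y$.

\emph{Step 2. Reduction to interpolation.} Let $Z_n=\int e^{-sA_n}(F_n+h^1e_3)\,ds$. The matrices $A_n$ are dissipative for the Hermitian form $\bar\theta|a|^2+|w|^2+|\vartheta|^2/(\gamma\bar\theta)$, and the integrand is supported in $[-S,0]$. Hence $|Z_n|\le C\|F\|_\Y$. By Step 1, $l_nZ_n=0$ for $|n|>n_0$.

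For $n\ne0$, \eqref{kalman} gives a unique polynomial $g_n$ of degree at most two with
\[
g_n(A_n)e_3=-Z_n.
\]
By Cramer's rule, its coefficients are at most $C\jp n^C\|F\|_\Y$. For $n=0$, the vector $Z_0$ is parallel to $e_3$ because $F$ is a source, and we take $g_0$ constant. Applying $l_n$ shows that $g_n(\nu_n^h)=0$ for $|n|>n_0$.

Condition \eqref{moment} says that $\hat h^2(A_n)e_3=g_n(A_n)e_3$. By the Cayley--Hamilton theorem, it suffices that
\begin{equation}\label{interp}
(\hat h^2-g_n)/p(\cdot,n)\ \text{ is entire for every }n.
\end{equation}

\emph{Step 3. Interpolation.} Let $\Sigma'=\Sigma\setminus\{\nu_n^h:|n|>n_0\}$ and fix $\nu\in\Sigma'$. By non-resonance, $\nu$ belongs to a single mode $n$. By Lemma \ref{lem_spec},
\[
\Re\nu\le-cn^2,\qquad|\nu|\le Cn^2.
\]
Choose a function $\phi\ge0$ of Gevrey class $3/2$, supported in $[1/2,1]$, with integral one. Then $|\hat\phi(i\tau)|\le Ce^{-c|\tau|^{2/3}}$. Put
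\[
\Phi_\nu(z)=\hat\phi\big(\ell(z-i\Im\nu)\big).
\]
Positivity of $\phi$ gives $\Phi_\nu(\nu)\ge e^{\ell|\Re\nu|/2}$. It also gives $|\Phi_\nu(z)-\Phi_\nu(\nu)|\le(e^{1/4}-1)\Phi_\nu(\nu)$ for $|z-\nu|\le1/4$. Thus $|\Phi_\nu|\ge\frac12e^{c\ell n^2}$ on that disc.

By Lemma \ref{lem_sep}, we can take $r_\nu=c\jp\nu^{-8}\le1/4$ so that $\nu$ is the only point of $\Sigma$ in the disc $|z-\nu|\le2r_\nu$. Lemma \ref{lem_E}(iii) yields
\[
m_\nu:=\max_{|z-\nu|=r_\nu}\Big|\frac{g_n}{E\Phi_\nu}\Big|\le C\jp n^Ce^{-c\ell n^2}\|F\|_\Y.
\]
Let $\Pi_\nu$ be the principal part of $g_n/(E\Phi_\nu)$ at $\nu$, and set $H_\nu=\Phi_\nu E\,\Pi_\nu$. This function is entire. At $\nu$, the difference $H_\nu-g_n$ vanishes to at least the same order as $E$. At every other point of $\Sigma$, so does $H_\nu$ itself.

Cauchy's formula gives $|\Pi_\nu(z)|\le m_\nu$ for $|z-\nu|\ge2r_\nu$. Inside that disc we apply the maximum principle to $E\Pi_\nu$. With Lemma \ref{lem_E}(ii) we obtain, for all $z$,
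\[
|H_\nu(z)|\le Cm_\nu|\Phi_\nu(z)|\exp\big(T_0(\Re z)_++C|z|^{1/2}\big).
\]
Here $|\Phi_\nu(z)|\le\max(1,e^{-\ell\Re z})$. On the imaginary axis we use
\[
|\tau|^{1/2}\le C|n|+|\tau-\Im\nu|^{1/2},\qquad C|\tau|^{1/2}\le\tfrac c2|\ell\tau|^{2/3}+C'\ell^{-2},
\]
the second being Young's inequality. They show that $H_\nu(i\tau)$ is bounded and that
\[
\int|H_\nu(i\tau)|\,d\tau\le Ce^{C/\ell^2}e^{C|n|-c\ell n^2}\|F\|_\Y.
\]
By the Paley--Wiener theorem, $H_\nu=\hat h_\nu$ for some $h_\nu\in\W$ supported in $[-T_0,\ell]$.

Each mode has at most three eigenvalues, and $\sum_ne^{C|n|-c\ell n^2}\le Ce^{C/\ell}$. Hence $h^2=\sum_{\nu\in\Sigma'}h_\nu$ converges in $\W$, and $\|h^2\|_\W\le Ce^{C/\ell^2}\|F\|_\Y$. The supports lie in a fixed interval, so the transforms converge locally uniformly. Lemma \ref{lem_E}(i) now gives \eqref{interp}: at points of $\Sigma'$ it holds by construction, and at the simple roots $\nu_n^h$, $|n|>n_0$, both $\hat h^2$ and $g_n$ vanish.

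\emph{Step 4. The state.} Put $G=F+\B h$ and $W_n(s)=\int_{-\infty}^se^{(s-r)A_n}G_n(r)\,dr$ for all $n$. By \eqref{moment}, $W$ is supported in $[-S_1,\ell]$. Lemma \ref{lem_reg} estimates the modes $n\ne0$. For the zero mode, $W_0'=G_0$ and the bounded support give
\[
|\hat W_0(i\tau)|\le\min\big(C\|G_0\|_\W,\ |\hat G_0(i\tau)|/|\tau|\big).
\]
Thus $\|W_0\|_\W\le C\|G\|_\Y$, which finishes the proof.
\end{proof}

\section{Controllability of the nonlinear system}

\subsection{Estimate of the nonlinear terms}
\begin{lemma}\label{lem_N}
Let $K\subset(0,\infty)$ be compact. There are $\delta_0,C>0$ such that, for $\bar\theta\in K$, the map $N$ sends the ball $\|U\|_\X\le\delta_0$ into $\Y$. For $U,\tilde U$ in this ball, and every smooth function $\chi(s)$ with $\chi(U-\tilde U)\in\X$,
\[
\|\chi(N(U)-N(\tilde U))\|_\Y\le C\big(\|U\|_\X+\|\tilde U\|_\X\big)\|\chi(U-\tilde U)\|_\X.
\]
\end{lemma}
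\begin{proof}
By Lemma \ref{lem_alg}, $\mathbb C\oplus\A_2$ is a Banach algebra for an equivalent norm, and it contains the traces $a(\cdot,0)$ and $w(\cdot,0)$. For small $\delta_0$, Neumann series show that $1+a$ and $\bar u+w(\cdot,0)$ have uniformly bounded inverses in it. The identities
\[
\alpha-\tilde\alpha=\frac{\bar u(a-\tilde a)-\tilde\alpha(w-\tilde w)}{\bar u+w}\Big|_{\xi=0},\qquad
\beta-\tilde\beta=\frac{\alpha-\tilde\alpha-(1+\tilde\beta)(a-\tilde a)}{1+a}
\]
then give
\[
\|\chi(\alpha-\tilde\alpha)\|_2+\|\chi(\beta-\tilde\beta)\|_2\le C\|\chi(U-\tilde U)\|_\X.
\]
The same bound holds for the differences of $w_\xi$ and $\Gamma$ in $\A_2$, and of $\vartheta_\xi$ in $\A_1$. The quantities $\alpha-1$, $\beta$, $w_\xi$, $\Gamma$, $\vartheta_\xi$ all vanish at $U=0$.

By Lemma \ref{lem_alg}(iii), the products $(\alpha-1)w_\xi$, $\beta\Gamma$ and $(1+\beta)\Gamma w_\xi$ satisfy the required estimate in $\A_2$, and $\beta\vartheta_\xi$ satisfies it in $\A_1$. Finally, $\partial_\xi$ maps $\A_2$ to $\A_1$ and $\A_1$ to $\A_0$.
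\end{proof}

\subsection{Reduction to a problem with zero initial state}
A \emph{germ} is a real pair $(U^0,h^0)\in\X\times\W$, supported in $[-1,2]$ and with $\|U^0\|_\X\le\delta_0$, which satisfies \eqref{main} and $\M(a^0)=\M(w^0)=0$ for $0<s<1$. Its \emph{size} is $\|U^0\|_\X+\|h^0\|_\W$.

\begin{lemma}\label{lem_germ}
Let $\bar\theta\in K$. Let $U_{\rm in}\in H^4(\T)^3$ be real, with first two components of zero mean. If $d=\|U_{\rm in}\|_{H^4}$ is small enough, depending on $K$, there is a germ $(U^0,0)$ of size at most $C_Kd$ with $U^0(0)=U_{\rm in}$.
\end{lemma}
\begin{proof}
Take the uncontrolled solution. By \eqref{loc}, $\alpha$ is close to one, so the solution is defined for $0\le s\le1$. By \eqref{loc} and \eqref{frame}, $\|U\|_{H^1(0,1;H^3)}\le Cd$. The means of $a$ and $w$ are conserved. Extend $U$ by reflection and a cutoff to an element of $H^1(\R;H^3)$ supported in $[-1,2]$, and apply Lemma \ref{lem_alg}(i).
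\end{proof}

A \emph{continuation} of a germ is a real pair $(U,h)\in\X\times\W$ which equals the germ for $s\le0$ and solves \eqref{main} for $s>0$. Fix $\chi\in C_c^\infty(-2,\min(1,T_0))$ equal to one on $[-1,0]$. The pair $(\chi U^0+W,\chi h^0+g)$ is a continuation if $(W,g)$ vanishes for $s\le0$ and
\begin{equation}\label{fix}
LW=\mathcal N(W)+\B g,\qquad\mathcal N(W):=N(\chi U^0+W)-\chi N(U^0)-\chi'U^0.
\end{equation}
For a small germ and a small real $W$ vanishing for $s\le0$, $\mathcal N(W)$ is a source. If the germ has size $d$, then $\mathcal N(0)$ is supported in $[0,\min(1,T_0)]$ and $\|\mathcal N(0)\|_\Y\le Cd$.

\subsection{Local controllability}
\begin{proposition}\label{prop_exact}
Let $\bar\theta$ be non-resonant and $S>T_0$. Every germ of small enough size $d$ has a continuation which vanishes for $s\ge S$ and satisfies $\|U\|_\X+\|h\|_\W\le Cd$.
\end{proposition}
\begin{proof}
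Choose $S_0\in(T_0,S)$ with $\ell_0:=S-S_0\le1$, and let $\ell_j=(10/11)^j\ell_0$. Take $\eta\in C_c^\infty(-1,1)$ equal to one on $[0,10/11]$, and put $\eta_j(s)=\eta((S-s)/\ell_j)$. Then
\[
\eta_j=0\ \text{ for }s\le S-\ell_j,\qquad\eta_j=1\ \text{ on }[S-\ell_{j+1},S],\qquad\|\eta_j\|_\W=\|\eta\|_\W.
\]
For $b>0$, let $\X_b$ be the Banach space of real $W\in\X$ supported in $[0,S]$ with
\[
\|W\|_{\X_b}=\|W\|_\X+\sup_{j\ge0}e^{b/\ell_j^2}\|\eta_jW\|_\X<\infty.
\]
Define $\Y_b$ in the same way from the sources supported in $[0,S]$.

\emph{Step 1. A linear solution operator from $\Y_{9b/5}$ to $\X_b\times\W$.} Write $F\in\Y_{9b/5}$ as $F=\sum_{j\ge-1}F^{(j)}$, where
\[
F^{(-1)}=(1-\eta_0)F,\qquad F^{(j)}=(\eta_j-\eta_{j+1})F\quad(j\ge0).
\]
Each $F^{(j)}$ is a source supported in $[0,S-\ell_{j+2}]$. Apply Proposition \ref{prop_lin} with $S_1=S-\ell_{j+2}$ and $\ell=\ell_{j+2}-\ell_{j+3}$. We obtain pairs $(W^{(j)},g^{(j)})$ supported in $[0,S-\ell_{j+3}]$. The pair with $j=-1$ has norm at most $C\|F\|_\Y$, and for $j\ge0$
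\[
\|W^{(j)}\|_\X+\|g^{(j)}\|_\W\le Ce^{(C_1-9b/5)/\ell_j^2}\|F\|_{\Y_{9b/5}},
\]
where $C_1>0$ does not depend on $b$. Fix $b$ by $9b/5-C_1=3b/2$.

The sums $W=\sum W^{(j)}$ and $g=\sum g^{(j)}$ converge, are supported in $[0,S]$, and satisfy $LW=F+\B g$. Moreover $\eta_kW^{(j)}=0$ for $j\le k-3$. Since $(11/10)^4<3/2$, we get for $k\ge2$
\[
\|\eta_kW\|_\X\le C\sum_{j\ge k-2}e^{-3b/(2\ell_j^2)}\|F\|_{\Y_{9b/5}}\le Ce^{-b/\ell_k^2}\|F\|_{\Y_{9b/5}}.
\]
Thus $\|W\|_{\X_b}+\|g\|_\W\le C\|F\|_{\Y_{9b/5}}$.

\emph{Step 2. The fixed point.} Let $W,\tilde W$ lie in the ball of small radius $r$ in $\X_b$. The function $\chi$ vanishes on the support of every $\eta_j$. For $j\ge1$, we have $\eta_{j-1}=1$ on $\operatorname{supp}\eta_j\cap[0,S]$. Since $N$ is local in time,
\[
\eta_j\mathcal N(W)=\eta_jN(\eta_{j-1}W).
\]
Lemma \ref{lem_N} and the inequality $\ell_{j-1}^{-2}\ge\frac45\ell_j^{-2}$ give
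\[
\|\eta_j(\mathcal N(W)-\mathcal N(\tilde W))\|_\Y\le Cr\,e^{-9b/(5\ell_j^2)}\|W-\tilde W\|_{\X_b}.
\]
The unweighted part of the norm, and the term $j=0$, are estimated directly by Lemma \ref{lem_N}. Hence
\[
\|\mathcal N(W)-\mathcal N(\tilde W)\|_{\Y_{9b/5}}\le C(d+r)\|W-\tilde W\|_{\X_b},\qquad\|\mathcal N(0)\|_{\Y_{9b/5}}\le Cd.
\]
Take $r=C'd$ with $C'$ large, and then $d$ small. The composition of $\mathcal N$ with the operator $F\mapsto W$ of Step 1 is a contraction of the ball. Its fixed point, with the corresponding $g$, solves \eqref{fix}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_local}}
Choose $S\in(T_0,T)$. In the variable $\xi$, the initial perturbation has $H^4$ norm at most $Cd$. By \eqref{inv}, its first two components have zero mean. Lemma \ref{lem_germ} and Proposition \ref{prop_exact} give a solution of \eqref{main} which starts from it and vanishes for $s\ge S$. Remark \ref{rem_back} turns this into a solution of \eqref{nsf}--\eqref{bc} with the stated bounds, and $t(S)<T$ for small $d$. On $[t(S),T]$ we keep the constant state and $q=0$.\qed

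\subsection{Global controllability}
The neighbourhood in Proposition \ref{prop_exact} may shrink as $\bar\theta$ approaches a resonant value. To cross such values we need a weaker result with uniform constants.

\begin{proposition}\label{prop_asym}
Let $K\subset(0,\infty)$ be compact, and let $\epsilon$ be as in Lemma \ref{lem_spec}. There are $\delta_K,C_K>0$ such that, for every $\bar\theta\in K$, every germ of size $d\le\delta_K$ has a continuation with
\[
\|U\|_\X+\|h\|_\W+\|e^{\epsilon s}U\|_\X+\|e^{\epsilon s}h\|_\W\le C_Kd.
\]
\end{proposition}
\begin{proof}
We work with real $W$ vanishing for $s\le0$, with the norm $\|e^{\epsilon s}W\|_\X$. This norm dominates $\|W\|_\X$, because $\|e^{-\epsilon|s|}\|_\W=1$.

Given a source $F$ with $e^{\epsilon s}F\in\Y$, let $g(s)$ be minus the mean of its third component. Then the zero mode of $F+\B g$ vanishes. Lemma \ref{lem_reg} provides $W$ with zero mean, vanishing for $s\le0$, such that
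\[
LW=F+\B g,\qquad\|e^{\epsilon s}W\|_\X+\|e^{\epsilon s}g\|_\W\le C_K\|e^{\epsilon s}F\|_\Y.
\]
We have $\|e^{\epsilon s}\mathcal N(0)\|_\Y\le C_Kd$. By Lemma \ref{lem_N} with the weight $e^{\epsilon s}$, the map $\mathcal N$ has Lipschitz constant at most $C_K(d+r)$ on the ball of radius $r$ for the weighted norms. The contraction principle solves \eqref{fix}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_global}}
Rescale $q_*$ in the same way as $q$. All distances below are $H^4$ distances of $(v,u,\theta)$ in the variable $y$, or equivalently in its translate $\xi$. Let $\theta_\infty$ be given by Proposition \ref{prop_free}. Let $K\subset(0,\infty)$ be a compact interval containing $\theta_\infty$ and $\bar\theta$ in its interior.

\smallskip
\emph{Claim.} There is $\delta>0$, depending on $K$ and $q_*$, such that the following holds for every non-resonant $\theta'\in K$. Each state within distance $\delta$ of $(1,\bar u,\theta')$, with $\M(v)=1$ and $\M(u)=\bar u$, can be driven to $(1,\bar u,\theta')$ in finite time. The control is continuous, bounded by $q_*$, and zero at the initial and final times.

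\smallskip
To prove the Claim, write \eqref{main} around $\theta'$. For $\delta$ small, independently of $\theta'$, Lemma \ref{lem_germ} and Proposition \ref{prop_asym} give a solution $(U,h)$ on $s>0$ which starts from the given state. It satisfies $h(0)=0$, $2\|h\|_\W\le q_*$ and $\M(a)=\M(w)=0$.

Take $\zeta\in C_c^\infty(-1,2)$ equal to one on $[0,1]$. For large $s_*$, the pair
\[
\big(\zeta(s)U(s_*+s),\ \zeta(s)h(s_*+s)\big)
\]
is a germ of size at most $C\|\zeta e^{-\epsilon s}\|_\W\,e^{-\epsilon s_*}$. Choose $s_*$, now depending on $\theta'$, so large that Proposition \ref{prop_exact} applies with $S=T_0+1$ and gives a control of $\W$-norm at most $q_*/2$.

Follow $(U,h)$ up to time $s_*$, and this continuation afterwards. The states and the controls agree at the junction. Remark \ref{rem_back} returns us to Eulerian variables and proves the Claim.

\smallskip
Now set $q=0$ until the solution is within distance $\delta/2$ of $(1,\bar u,\theta_\infty)$, which happens by Proposition \ref{prop_free}. Non-resonant temperatures are dense by Proposition \ref{prop_res}. So there is a finite sequence
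\[
\theta^{(0)}=\theta_\infty,\quad\theta^{(1)},\quad\dots,\quad\theta^{(J)}=\bar\theta\qquad(J\ge1)
\]
in $K$, with $\theta^{(j)}$ non-resonant for $j\ge1$, such that consecutive states $(1,\bar u,\theta^{(j)})$ are within distance $\delta/2$. Applying the Claim with $\theta'=\theta^{(1)},\dots,\theta^{(J)}$ in turn proves the theorem.\qed

\subsection{Lack of controllability at zero momentum and at small time}\label{sec_lack}
In this subsection $\bar u$ is any real number.

\subsubsection{Proof of Theorem \ref{thm_lack}}
\emph{Step 1. Every particle meets the heater.} Suppose not. The set $y_*([0,T])$ is compact, so it misses an open arc $J\subset\T$. On $(0,T)\times J$, system \eqref{lag} holds without the Dirac mass. In this step, $H^k$ stands for $H^k_{\rm loc}(J)$ and the time interval is $(0,T)$.

We use the standard interior regularity of parabolic equations. Let $k\ge1$, let $A\in L^\infty H^k$ be bounded below by a positive constant, and let $f\in L^2H^{k-1}$. Suppose that $\varphi\in C([0,T];L^2)\cap L^2H^k$ solves $\varphi_t=(A\varphi_y)_y+f$ with $\varphi(0)\in H^k$. Then $\varphi\in L^\infty H^k\cap L^2H^{k+1}$. This is the $H^k$ energy estimate applied to $\varphi$ times a cutoff in $y$.

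We prove by induction that, for $1\le k\le4$,
\begin{equation}\label{boot}
v\in L^\infty H^k,\qquad u,\theta\in L^\infty H^k\cap L^2H^{k+1}.
\end{equation}
For $k=1$, Definition \ref{def_sol} gives everything except $\theta\in L^2H^2$. That follows from parabolic regularity, since $\sigma u_y\in L^2L^2$.

Assume \eqref{boot} for some $k\le4$. In \eqref{kanel}, the coefficient is in $L^\infty H^k$, the right-hand side is in $L^2H^k$, and $\Omega(T)$ is constant. Integrating backwards from $T$ gives $\Omega\in C([0,T];H^k)$. Since $\lambda(\log v)_y=\Omega+u$, it follows that
\[
v\in L^\infty H^{k+1},\qquad v(0)\in H^{k+1}.
\]
If $k\le3$, apply parabolic regularity at order $k+1$, first to $u$ with $f=-(\theta/v)_y$, and then to $\theta$ with $f=\gamma\sigma u_y$. This gives \eqref{boot} for $k+1$.

The case $k=4$ shows that $v(0)\in H^5_{\rm loc}(J)$. As $x_y=v$, the density $\rho_0$ is of class $H^5$ on an open interval, contrary to the assumption.

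\emph{Step 2. Conclusion.} By Step 1, the real interval $y_*([0,T])$ has length at least $2\pi$. Hence $\int_0^T|m|\ge2\pi$, which is the stated inequality after undoing the normalization. Next, consider
\[
X(t)=\frac1{2\pi}\int_0^{2\pi}x\rho(t,x)\,dx\in(0,2\pi).
\]
The continuity equation gives $X'=\bar u-m$, so that
\[
y_*(t)=X(t)-X(0)-\bar ut.
\]
If $\bar u=0$, then $y_*([0,T])$ is a compact subset of an open interval of length $2\pi$. This contradicts Step 1.\qed

\section{Further comments and conclusions}

\subsection{Resonant targets}
Resonance restricts only the final temperature in Theorem \ref{thm_global}. The initial state, and the limit of the uncontrolled solution, may have a resonant temperature. At a resonant target, the linearized system is not approximately controllable, by the argument of \cite{Kum}. We do not know whether the nonlinear terms restore controllability there.

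\subsection{Time and regularity}
The case $T=2\pi/|\bar u|$ of Theorem \ref{thm_local} is not treated. When $\bar u\ne0$, Theorem \ref{thm_lack} does not exclude shorter times along trajectories that move far from the target. We have not tried to lower the regularity $H^4$ of the data.

\subsection{Sign of the control}
Our controls are allowed both to heat and to cool. We make no claim under the constraint $q\ge0$.

\appendix
\section{Proof of the well-posedness results}

\subsection{Uniqueness: proof of Lemma \ref{lem_uniq}}
Consider two solutions of \eqref{eul}, and put $r=\rho_1-\rho_2$, $w=u_1-u_2$, $e=\rho_1\theta_1-\rho_2\theta_2$. The Dirac masses cancel, and
\begin{gather*}
r_t+(u_1r)_x=-(\rho_2w)_x,\\
\rho_1(w_t+u_1w_x)-\lambda w_{xx}=-e_x-r(u_{2t}+u_2u_{2x})-\rho_1u_{2x}w,\\
e_t+(u_1e+\rho_2\theta_2w)_x-\kappa\Big(\frac{e-\theta_2r}{\rho_1}\Big)_{xx}=f,\qquad\|f\|_{L^1}\le C(\|e\|+\|w_x\|).
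\end{gather*}
Test these equations with $r$, $w$ and $(1-\partial_x^2)^{-1}e$ respectively. Recall that $u_i\in L^2H^2$ and $u_{it}\in L^2L^2$. For some $G\in L^1(0,T)$ we get
\begin{align*}
\tfrac d{dt}\|r\|^2&\le G\|r\|^2+C\|w\|_{H^1}\|r\|,\\
\tfrac d{dt}\|\sqrt{\rho_1}\,w\|^2+c\|w\|_{H^1}^2&\le C\|e\|^2+G(\|r\|^2+\|w\|^2),\\
\tfrac d{dt}\|e\|_{H^{-1}}^2+c\|e\|^2&\le C\big(\|r\|^2+\|e\|_{H^{-1}}^2+\|w\|_{H^1}\|e\|_{H^{-1}}\big).
\end{align*}
Add the first two inequalities to a large multiple of the third. Young's and Gronwall's inequalities give $r=w=e=0$.\qed

\subsection{Uncontrolled solutions: proof of Proposition \ref{prop_free}}
The method is that of \cite{KS,AKM}. We include the proof because we need periodic boundary conditions and the $H^4$ topology.

System \eqref{lag} with $q=0$ is unchanged when a constant is subtracted from $u$. So we may assume $\M(u)=0$. The quantities $\M(v)=1$ and $\M(\theta+\gamma u^2/2)=\theta_\infty$ are conserved. Below, ``bounded'' and ``integrable'' refer to $(0,T^*)$, and the constants do not depend on $T^*$.

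\emph{Step 1. Entropy.} We have
\[
\frac d{dt}\M(\log\theta+\gamma\log v)=\V:=\M\Big(\frac{\kappa\theta_y^2}{v\theta^2}+\frac{\gamma\lambda u_y^2}{v\theta}\Big).
\]
By Jensen's inequality, $\V$ is integrable and $c\le\M(\theta)\le\theta_\infty$. The Cauchy--Schwarz inequality gives
\[
\int|(\sqrt\theta)_y|+\int|u_y|\le C(\V\max v)^{1/2},\qquad\int|(\log\theta)_y|\le C\V^{1/2}.
\]
Therefore
\begin{equation}\label{osc}
\max\theta\le C(1+\V\max v),\qquad\min\theta\ge ce^{-C\sqrt\V}\ge c'-C'\V,\qquad\|u\|_{L^\infty}^2\le C\V\max v.
\end{equation}

\emph{Step 2. Bounds on $v$.} Define $\psi$ by $\psi_y=u$ and $\M(\psi)=0$. Then $\psi$ is bounded, $\psi_t=\sigma-\M(\sigma)$, and
\[
\frac d{dt}\M(v\psi)=-\M(u^2+\theta)-\M(\sigma).
\]
The function $b=\exp\big((\psi-\M(v\psi))/\lambda\big)$ lies between two positive constants. Since $\lambda(\log v)_t=\sigma+\theta/v$, we obtain
\[
\lambda\Big(\frac vb\Big)_t+\M(u^2+\theta)\,\frac vb=\frac\theta b,\qquad c\le\M(u^2+\theta)\le C.
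\]
With \eqref{osc} this gives $\max v(t)\le C+C\int_0^t\V\max v$. So $v\le C$ by Gronwall's inequality. The same equation gives $v\ge ce^{-Ct}$ and, for $t\ge t_0$,
\[
v(t,y)\ge ce^{-Ct_0}\int_{t-t_0}^t\min\theta\ \ge\ ce^{-Ct_0}(c't_0-C).
\]
Fixing $t_0$ large, we conclude that $c\le v\le C$.

\emph{Step 3. Energy estimates.} The total energy $e=\theta+\gamma u^2/2$ satisfies $e_t=(\kappa\theta_y/v+\gamma\sigma u)_y$. Test this equation with $e$, and the velocity equation with $u^3$:
\[
\frac d{dt}\|e\|^2+c\|\theta_y\|^2\le C\int u^2(u_y^2+\theta^2),\qquad\frac d{dt}\int u^4+c\int u^2u_y^2\le C\int u^2\theta^2.
\]
By \eqref{osc}, $\int u^2\theta^2\le C\V\|e\|^2$. Add a large multiple of the second inequality to the first and apply Gronwall's inequality. It follows that $\|\theta\|$ is bounded and $\|\theta_y\|^2$ is integrable. Hence
\[
\Theta:=\|\theta-\theta_\infty\|_{L^\infty}^2\le C(\|\theta_y\|^2+\V)
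\]
is integrable. The identity
\[
\frac d{dt}\int\Big(\frac{u^2}2-\theta_\infty\log v\Big)+\lambda\int\frac{u_y^2}v=\int\frac{(\theta-\theta_\infty)u_y}v
\]
now shows that $\|u_y\|^2$ is integrable.

\emph{Step 4. Derivatives.} We prove the following assertion for $1\le k\le4$:
\begin{equation}\label{Ik}
\|(v,u,\theta)\|_{H^k}\ \text{is bounded},\qquad\|v_y\|_{H^{k-1}}^2+\|(u_y,\theta_y)\|_{H^k}^2\ \text{is integrable}.
\end{equation}
Let $f$ be the right-hand side of \eqref{kanel}. We use $\theta\ge\theta_\infty/2-C\Theta$ and the equations
\begin{equation}\label{nondiv}
u_t-\frac\lambda vu_{yy}=\Big(\frac\lambda v\Big)_yu_y-\Big(\frac\theta v\Big)_y,\qquad\theta_t-\frac\kappa v\theta_{yy}=\Big(\frac\kappa v\Big)_y\theta_y+\gamma\sigma u_y.
\end{equation}

Let $k=1$. From \eqref{kanel},
\[
\frac d{dt}\|\Omega\|^2+c\|\Omega\|^2\le C\Theta\|\Omega\|^2+C\|f\|^2,\qquad\|f\|^2\le C(\|\theta_y\|^2+\V).
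\]
So $\|\Omega\|^2$ and $\|v_y\|^2$ are bounded and integrable. Test \eqref{nondiv} with $-u_{yy}$ and $-\theta_{yy}$, using $\|\varphi_y\|_{L^\infty}^2\le2\|\varphi_y\|\|\varphi_{yy}\|$. This gives
\begin{align*}
\tfrac d{dt}\|u_y\|^2+c\|u_{yy}\|^2&\le C\big(\|u_y\|^2+\|\theta_y\|^2+\|v_y\|^2+\Theta\big),\\
\tfrac d{dt}\|\theta_y\|^2+c\|\theta_{yy}\|^2&\le C\big(\|\theta_y\|^2+(1+\|u_y\|^2)\|u_{yy}\|^2\big).
\end{align*}
Integrating these inequalities in turn proves \eqref{Ik} for $k=1$.

Let $k\ge2$ and assume \eqref{Ik} for $k-1$. Since $H^{k-1}$ is an algebra and $\M(u)=0$, the function $\|f\|_{H^{k-1}}^2$ is integrable. Apply $\partial_y^{k-1}$ to \eqref{kanel}. The commutator with $\theta/v$ has $L^2$ norm at most
\[
C\|\Omega\|_{W^{k-2,\infty}}\le C\|\Omega\|_{H^{k-2}}^{1/2}\|\Omega\|_{H^{k-1}}^{1/2}.
\]
Therefore
\[
\frac d{dt}\|\partial_y^{k-1}\Omega\|^2+c\|\partial_y^{k-1}\Omega\|^2\le C\Theta\|\partial_y^{k-1}\Omega\|^2+C\big(\|f\|_{H^{k-1}}^2+\|\Omega\|_{H^{k-2}}^2\big).
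\]
Thus $\|v_y\|_{H^{k-1}}^2$ is bounded and integrable.

The right-hand side of the first equation in \eqref{nondiv} now belongs to $L^2H^{k-1}$. Apply $\partial_y^{k-1}$ to that equation and test with $-\partial_y^{k+1}u$. The commutator with $1/v$ has $L^2$ norm at most $C\|u_{yy}\|_{H^{k-2}}$. Hence
\[
\frac d{dt}\|\partial_y^ku\|^2+c\|\partial_y^{k+1}u\|^2
\]
is bounded above by an integrable function. In particular, $\sigma$ is bounded in $H^{k-1}$. The same argument then applies to the second equation in \eqref{nondiv}, and \eqref{Ik} follows.

\emph{Step 5. Conclusion.} We have $\gamma\sigma u_y\ge-\gamma\theta^2/(4\lambda v)\ge-C\theta^2$. The maximum principle gives $\theta\ge c/(1+t)$. Together with Step 2 and \eqref{Ik}, this shows that $T^*=\infty$.

For $1\le k\le4$, each of the functions $\|\partial_y^{k-1}\Omega\|^2$, $\|\partial_y^ku\|^2$ and $\|\partial_y^k\theta\|^2$ is integrable, and its derivative is bounded above by an integrable function. So each tends to zero. The conserved means identify the limit as the stated constant.\qed

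\end{document}
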